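# Intervention Generalization: A Proof by Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments that apply a few interventions at a time can sometimes determine what happens when many are combined. Bravo-Hermsdorff, Watson, Yu, Zeitler and Silva made this precise for *interventional factor models*. Their main theorem identifies the distribution of an unseen regime and computes it by message passing on a junction tree. We give a short, self-contained proof of the whole theorem from one observation. Dividing the density of a regime by that of the same regime, with all interventions outside a set $A$ switched off, deletes the factors inside $A$ and enlarges none of the others. Applied to each factor in turn, this gives identification, even without decomposability. Applied to each subtree, it gives the message passing equations.

## 1 Introduction

A study of ten drugs can test each drug alone, and perhaps a few pairs, but rarely all 1024 combinations. Predictions for the untested combinations must come from assumptions about how the drugs interact. This is the problem of *intervention generalization*.

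Bravo-Hermsdorff et al. [3] assume that the density of the system is a product of unknown factors, each responding to a known set of interventions. Their main result [3, Theorem 3.1] says that, under a decomposability condition, it suffices to experiment on one such set at a time. It also gives a message passing algorithm for the unseen regimes. The published proof first relabels the target regime and then runs an induction over a junction tree. At each step it sorts factor values into three kinds, and pads ratios with further factors until numerator and denominator can be recognized as densities.

We avoid this bookkeeping by treating *a ratio of densities as a factor model in its own right, with fewer factors*.

This paper makes three contributions. (1) We derive both parts of the theorem from one lemma, whose proof is a single cancellation. (2) We cover maximal cliques that are not the intervention set of any one factor. The statement in [3] allows these, but the proof there does not treat them. (3) We show that identification needs no decomposability, and obtain an integer solution of the linear system in [3, Theorem 3.2]. The identifying formula itself is a multiplicative form of a classical formula of Fishburn [6] (see Section 4).

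## 2 Problem Statement

**Background and notation.** We use the setting of [3]. A *regime* is a vector $\sigma=(\sigma_1,\dots,\sigma_d)$ of categorical intervention variables, with $0$ as the baseline level of each. Under each regime in a set $\Sigma$, a random vector $X$ has a density or mass function $p(x;\sigma)$. An *interventional factor model* (IFM) asserts that

$$
p(x;\sigma)\ \propto\ \prod_{k=1}^{l} f_k(x_{S_k};\sigma_{F_k}),\qquad \sigma\in\Sigma. \tag{1}
$$

The index sets $S_k$ and $F_k$ are given, and the factors $f_k$ are unknown. We call $F_k\subseteq[d]=\{1,\dots,d\}$ the *scope* of $f_k$. The symbol $\propto$ means equality up to a positive constant that does not depend on $x$. The *support* of a density is the set on which it is positive.

**Problem statement.** We know the densities of the regimes in $\Sigma_{\rm train}=\{\sigma^1,\dots,\sigma^t\}\subseteq\Sigma$, and seek that of a target $\sigma^\star\in\Sigma$. For $Z\subseteq[d]$, the regime $\sigma^{[Z(\star)]}$ agrees with $\sigma^\star$ on $Z$ and is $0$ elsewhere. Should this regime fall outside $\Sigma$, we let $p(x;\sigma^{[Z(\star)]})$ stand for the unnormalized product in Eq. (1).

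**Scope and limitations.** Our subject is Theorem 3.1 of [3], which concerns population distributions. We do not revisit that paper's results on necessity, estimation or predictive coverage.

## 3 Identification by Cancellation

**Identification: preliminaries.** The idea is visible in the first example of [3], where $p(x;\sigma)\propto f_1(x;\sigma_1,\sigma_2)f_2(x;\sigma_2,\sigma_3)$. Switch off everything outside the first scope, and divide:

$$
\frac{p(x;(\sigma_1,\sigma_2,\sigma_3))}{p(x;(\sigma_1,\sigma_2,0))}\ \propto\ \frac{f_2(x;\sigma_2,\sigma_3)}{f_2(x;\sigma_2,0)}.
$$

The right side is a model with a single factor, of scope $\{2,3\}$. This has two consequences. We can divide again and be left with no factors at all, which leads to identification. Also, the ratio has stopped depending on $\sigma_1$, which leads to message passing. Here, comparing $\sigma_1=1$ with $\sigma_1=0$ gives

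$$
p(x;(1,1,1))\ \propto\ p(x;(0,1,1))\,\frac{p(x;(1,1,0))}{p(x;(0,1,0))}.
$$

### 3.1 Message Passing Formulation

**Definitions.** The *$\sigma$-graph* has vertex set $[d]$, and joins two indices when some scope contains both. Every scope therefore lies in a maximal clique. A *junction tree* is a tree whose nodes $j$ carry the maximal cliques $V_j$, called *hypervertices*, and which has the *running intersection property*: an index lying in two hypervertices lies in every hypervertex on the path between them. A graph is decomposable exactly when it has a junction tree [5, Theorem 4.6]. This fact serves only to supply the tree in the statement below.

Fix a root. The *subtree* of $j$ consists of $j$ and its descendants, and $D_j$ is the union of their hypervertices. Write $ch(j)$ for the children of $j$. For $c\in ch(j)$, put $B_c=V_c\cap V_j$.

**Theorem 3.1** (Bravo-Hermsdorff et al. [3]). *Consider an IFM and a target $\sigma^\star\in\Sigma$ such that:*

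*i) the densities of $\sigma^1,\dots,\sigma^t,\sigma^\star$ have a common support $\mathcal X$; and*

*ii) $\sigma^{[Z(\star)]}\in\Sigma_{\rm train}$ whenever $Z$ is contained in a scope.*

*Then the following hold.*

**(a)** *The training densities identify $p(x;\sigma^\star)$.*

**(b)** *Suppose the $\sigma$-graph is decomposable, and take any junction tree with any root. On $\mathcal X$, the messages*

$$
m_c^x:=\frac{p(x;\sigma^{[D_c(\star)]})}{p(x;\sigma^{[B_c(\star)]})} \tag{2}
$$

*of the non-root nodes satisfy, at every node $j$,*

$$
p(x;\sigma^{[D_j(\star)]})\ \propto\ p(x;\sigma^{[V_j(\star)]})\prod_{c\in ch(j)}m_c^x, \tag{3}
$$

*where an empty product is $1$. Applying Eqs. (2) and (3) from the leaves to the root computes $p(x;\sigma^\star)$ from the training densities.*

The proof is in Appendix A. Our wording differs from that of [3] in three ways, none of which weakens the result.

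First, [3] assumes decomposability for part (a) as well.

Second, condition ii) in [3] asks that, for each $k$, all regimes vanishing outside $F_k$ be training regimes. We ask only for those whose nonzero levels agree with $\sigma^\star$. As in the proof in [3], these regimes are understood to belong to $\Sigma$. (Without that understanding the claim would fail for $\Sigma=\{(0,0),(1,1)\}$, scopes $\{1\},\{2\}$ and $\Sigma_{\rm train}=\{(0,0)\}$.)

Third, [3] identifies each hypervertex with a scope, and so writes $F_j$ for $V_j$ in Eq. (3). In that case the inputs of the algorithm, indexed by the sets $V_j$ and $B_c$, are themselves training densities. In general a maximal clique need not be a scope, and our proof of (a) supplies the missing inputs.

### 3.2 Algebraic Formulation

Theorem 3.2 of [3] shows that $p(x;\sigma^\star)\propto\prod_i p(x;\sigma^i)^{q_i}$ whenever

$$
\sum_{i:\ \sigma^i_{F_k}=v}q_i=\mathbb 1(\sigma^\star_{F_k}=v)\qquad\text{for every }k\text{ and every value }v\text{ of }\sigma_{F_k}. \tag{4}
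$$

To deduce Theorem 3.1(a) from this criterion, one would still have to solve the system. We do not use the criterion, but our proof produces a solution.

**Corollary 3.2.** *Under condition ii), Eq. (4) has an integer solution, whatever the $\sigma$-graph.*

## 4 Related Work

The model, the theorem and the messages are due to [3], as are the examples we use. We know of no other proof of the whole theorem, but the algebra behind it has a long history.

The closest antecedent of part (a) comes from utility theory. Fishburn [6] showed that a sum of functions of overlapping groups of attributes is determined by its values at outcomes that take default levels outside one group; see [4, Theorem 2]. His formula is an alternating sum over all nonempty subfamilies of the groups, and applying it to log-densities gives (a). The logarithms of the terms in our Eq. (6) are his canonical subutilities [4, Eq. (3)]. Gonzales and Perny [7] organize the elicitation of such utilities along junction trees. Part (a) can also be reached by Möbius inversion, through the Hammersley–Clifford parameterization [2] in its factor graph form [1, Theorem 1], or through anchored decompositions [9]. These routes need an inclusion–exclusion identity for (a) and a further argument for (b). Our proof uses no such identity, and the same lemma serves both parts.

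Two other ideas deserve credit. Taking successive remainders of commuting projections, as Eq. (5) does multiplicatively, is the device behind Gordon's Boolean sum interpolation [8]. Eq. (7) is the analogue, for regimes, of the familiar cross-product identity for a function that factorizes across a separator [10].

More recently, Mahajan et al. [11] showed that additive energy models extrapolate to the affine hull of the encoded training attributes. Yi et al. [12] proved affine hull and interaction-based extrapolation results for latent variable models. Affine hull conditions play the role of Eq. (4) in those settings.

## 5 Conclusion

The main theorem of [3] follows from the fact that one division removes all the factors inside a chosen set of interventions. Identification comes from removing the factors one at a time, and message passing from removing those of a subtree. Decomposability is needed only to arrange the computation along a tree.

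## Appendix A: Proofs and Examples

**Definitions and notation.** A function $r$ on the subsets of $[d]$ *factorizes over* a list of scopes $(F_k)_{k\in K}$ if $r(Z)=\prod_{k\in K}g_k(Z\cap F_k)$ for some positive functions $g_k$. For the empty list this means $r=1$.

For $x\in\mathcal X$, which we suppress from the notation, put

$$
u(Z):=\prod_{k=1}^l f_k\big(x_{S_k};\sigma^{[Z(\star)]}_{F_k}\big)\ \propto\ p(x;\sigma^{[Z(\star)]}).
$$

The $k$th term depends on $Z$ only through $Z\cap F_k$. It is defined and positive, because by ii) it is a factor of a training density. So $u$ factorizes over $F_1,\dots,F_l$.

**Lemma A.1** (Cancellation). *If $r$ factorizes over a list of scopes and $A\subseteq[d]$, then $Z\mapsto r(Z)/r(Z\cap A)$ factorizes over the scopes in that list that are not contained in $A$.*

*Proof.* The $k$th factor becomes $g_k(Z\cap F_k)/g_k(Z\cap F_k\cap A)$, which is again a positive function of $Z\cap F_k$, and equals $1$ if $F_k\subseteq A$. $\square$

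**Proof of Theorem 3.1(a).** Define

$$
u_0:=u,\qquad u_k(Z):=\frac{u_{k-1}(Z)}{u_{k-1}(Z\cap F_k)}\quad(k=1,\dots,l). \tag{5}
$$

By the lemma, the scopes $F_1,\dots,F_k$ are gone after step $k$. Hence $u_l=1$, and telescoping gives

$$
u(Z)=\prod_{k=1}^l u_{k-1}(Z\cap F_k)\qquad\text{for all }Z\subseteq[d]. \tag{6}
$$

Expand the right side using Eq. (5). Arguments only shrink, so the result is a fixed expression in products and ratios of values of $u$ at subsets of scopes. By ii), each such value is proportional to a training density. Thus every $u(Z)$ is identified on $\mathcal X$ up to a constant. By i), normalizing $u([d])$ over $\mathcal X$ gives $p(x;\sigma^\star)$. $\square$

**Proof of Theorem 3.1(b).** For a non-root node $c$, let $E_c$ be the union of the hypervertices outside its subtree. Every path leaving the subtree passes through $c$ and its parent, so running intersection gives $D_c\cap E_c=B_c$.

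Each scope lies in a hypervertex, hence in $D_c$ or in $E_c$. By the lemma, $u(Z)/u(Z\cap D_c)$ therefore depends only on $Z\cap E_c$. If $B_c\subseteq Z\subseteq E_c$, then $(Z\cup D_c)\cap E_c=Z$ and $Z\cap D_c=B_c$. Evaluating the ratio at $Z\cup D_c$ and at $Z$ gives

$$
\frac{u(Z\cup D_c)}{u(D_c)}=\frac{u(Z)}{u(B_c)}. \tag{7}
$$

Now start from $Z=V_j$ and adjoin the sets $D_c$, $c\in ch(j)$, one at a time. When the turn of $c$ comes, $Z$ contains $V_j\supseteq B_c$ and is a union of hypervertices outside the subtree of $c$, so Eq. (7) applies. We end at $D_j$, with

$$
u(D_j)=u(V_j)\prod_{c\in ch(j)}\frac{u(D_c)}{u(B_c)}.
$$

This is Eq. (3). Its inputs $u(V_j)$ and $u(B_c)$ are identified up to constants by the proof of (a). At the root, $D_j=[d]$, so the last update returns $p(x;\sigma^\star)$ up to normalization. $\square$

**Example.** Write $u(12)$ for $u(\{1,2\})$, and so on. In the tree of [3, Appendix B], the hypervertex $\{2,3\}$ has the leaves $\{1,2\}$ and $\{2,5\}$ as children. Two uses of Eq. (7) give its update:

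$$
u(1235)=u(123)\,\frac{u(25)}{u(2)}=u(23)\,\frac{u(12)}{u(2)}\,\frac{u(25)}{u(2)}.
$$

Next take the scopes $\{1,2\},\{2,3\},\{1,3\}$. The $\sigma$-graph is a triangle, which is decomposable. Its only hypervertex is $\{1,2,3\}$, so Eq. (3) alone says nothing. Eq. (6) gives

$$
u(123)=u(12)\cdot\frac{u(23)}{u(2)}\cdot\frac{u(13)\,u(\emptyset)}{u(1)\,u(3)},
$$

the formula that [3, Figure 4] finds by solving Eq. (4).

**Proof of Corollary 3.2.** Expanding Eq. (6) at $Z=[d]$ as above gives

$$
\prod_k f_k(x_{S_k};\sigma^\star_{F_k})=\prod_{i=1}^t\Big(\prod_k f_k(x_{S_k};\sigma^i_{F_k})\Big)^{q_i},
$$

with integers $q_i$ that do not depend on the factors. The derivation is valid for any positive numbers in place of the factor values. Put $2$ in place of one value $f_k(x_{S_k};v)$ and $1$ in place of all the others. Comparing powers of $2$ gives Eq. (4) for the pair $(k,v)$. $\square$
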